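# Minimax Dynamic Regret for Lost-Sales Inventory Control with Lead Times and Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in the lost-sales inventory model with lead time $L$, where only sales are observed and the demand distribution changes at unknown times. Regret is measured against the optimal policy that knows all the distributions in advance. For $T$ periods with $S$ stationary segments, the rate $\sqrt{ST}$ was known for backlogged demand and for zero lead time, but not for this model. We give algorithms that attain it without knowing $S$. If the mean demand is bounded below, the regret is $\tilde O(L^{3/2}\sqrt{ST})$. If the variance is bounded below, the minimax regret for $S\ge2$ is $\tilde\Theta(\min\{T,\sqrt{ST}+SL^2\})$. In that case the lead time does not multiply the statistical term, but every change costs order $L^2$. The same algorithms also handle gradual drift.

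## 1 Introduction

The lost-sales model with a lead time (Morton 1969; Zipkin 2008) is a basic problem of inventory control and a standard example of structured reinforcement learning (Agrawal and Jia 2022; Wan et al. 2024). In each period a firm places an order that arrives $L$ periods later. Unsold stock incurs a holding cost, and unmet demand is lost. The feedback is *censored*: the firm sees its sales, but not the demand that it failed to serve. A learning algorithm is evaluated by its regret against a policy that knows the demand distribution.

Most algorithms for this model assume that the distribution is fixed. In practice it moves, for example when a competitor enters or leaves the market. A rise in demand may be invisible, because it occurs above the stock levels that the firm keeps. A fall is visible, but $L$ orders are already on their way.

The usual remedy for invisible changes is to launch fresh copies of a learning algorithm at random times. With a lead time, each copy orders blindly for $L$ periods, and its stock interferes with the policy that follows it. It has therefore been unclear whether the rate $\sqrt{ST}$ is attainable here, and how regret must depend on $L$.

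We answer both questions. Each copy holds its policy fixed during a round, so the interference is paid once per switch. Copies with short rounds act intermittently and wait for their feedback while other copies run. Our contributions are the following.

1. We propose MSR-DP, which has regret $\tilde O(L^{3/2}\sqrt{ST})$ when the mean demand is bounded below. Some such assumption is necessary. The algorithm does not know $S$, and the benchmark is the unrestricted optimal policy.

2. We propose MSR-CO, which has regret $\tilde O(\sqrt{ST}+L+(S-1)L^2)$ when the variance is bounded below.

3. We prove the lower bound $\tilde\Omega(\min\{T,\sqrt{ST}+SL^2\})$ for $S\ge2$. It holds even for algorithms that know $S$ and see uncensored demand. Under the variance assumption, censoring and ignorance of $S$ thus cost only logarithmic factors whenever this rate is sublinear.

### 1.1 Related Works

For stationary demand, Huh et al. (2009) obtain regret of order $T^{2/3}$ against the best base-stock policy. Zhang, Chao, and Shi (2020) improve this to $\sqrt T$ with a factor exponential in $L$, and Agrawal and Jia (2022) make that factor linear. Chen et al. (2022) obtain $\tilde O(L+\sqrt T)$ against the best constant order, which is nearly optimal for large $L$ (Goldberg et al. 2016; Xin and Goldberg 2016). Wan et al. (2024) compete with the optimal policy in an episodic model with finitely many demand values.

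The closest work is by Amiri, Sinclair, and Udenio (2026), who study piecewise stationary demand with a base-stock benchmark. They establish the rate $\sqrt{ST}$ for backlogging and for lost sales without a lead time. For lost sales with a positive lead time their guarantee is weaker, and they note that no minimax lower bound is known.

Our proofs use several earlier ideas. Random replays at many scales come from Auer, Gajane, and Ortner (2019). Our nested schedule and two reward tests are modelled on MASTER (Wei and Luo 2021), to which we add intermittent rounds. Holding a decision through rounds of growing size, with one boundary error per round, is used for anonymous delayed feedback by Pike-Burke et al. (2018) and Wang, Wang, and Huang (2021). Optimistic planning follows Jaksch, Ortner, and Auer (2010). The convexity argument in Appendix B adapts that of Xin and Goldberg (2016).

## 2 Lost-Sales Inventory with Changing Demand

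Section 2.1 defines the model. Section 2.2 gives the algorithm, its regret bound and a proof sketch. Full proofs are in the appendix.

### 2.1 Model Setting

The system starts empty and runs for $T$ periods with lead time $1\le L\le T$. In period $t$ the order $q_{t-L}$ arrives, and the stock on hand becomes $I_t=Z_{t-1}+q_{t-L}$. The firm then orders $q_t\ge0$. A demand $D_t\in[0,1]$ is drawn independently from a distribution function $F_t$. The firm observes the sales $Y_t=\min\{I_t,D_t\}$ and keeps $Z_t=I_t-Y_t$. The *position* is the stock on hand plus all outstanding orders.

The cost of period $t$ is $hZ_t+p(D_t-Y_t)$, with $h,p>0$. We normalize $h=1$ and put $\kappa=1+p$. The cost is then $pD_t-R_t$, where

$$R_t=\kappa Y_t-I_t=(\kappa-1)Y_t-Z_t$$

is an observable reward. The sequence $F_1,\dots,F_T$ is fixed in advance. Let $\mathrm{OPT}$ be the supremum of expected total reward over policies that know this sequence and observe all past demands. The regret is

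$$Reg(T)=\mathrm{OPT}-\mathbb E\sum_{t=1}^TR_t .$$

An interval $\sigma$ is *calm* if $\|F_s-F_t\|_\infty\le|\sigma|^{-1/2}$ for all $s,t\in\sigma$. We suppose that the horizon can be split into $S$ calm intervals, called *segments*. This holds if the distribution changes at most $S-1$ times.

In this section we assume $\mathbb E D_t\ge\nu>0$ for all $t$. The firm knows $T,L,\kappa,\nu$, but not $S$. Let $\iota=\lceil\ln(eT)\rceil$. Constants $c,C,C_0,C_1,\dots$ depend only on $\kappa$ and $\nu$. The notation $\tilde O$ hides them and powers of $\iota$. We may assume that $T$ exceeds such a constant.

### 2.2 MSR-DP Algorithm

The Multi-Scale Rounds (MSR) scheme has four parts.

**Optimistic models.** Let $v_i=i/T$ for $1\le i\le T$. Given a set of past periods, let $N_i$ count those with $I_t\ge v_i$. In these periods the sales reveal whether $D_t<v_i$. Let $f_i$ be the fraction in which this happens. With $rad(N)=4\sqrt{\iota/N}$, define the distribution function

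$$G(v)=\max\Big\{0,\ \max_{i:\,v_i\le v,\ N_i>0}\big(f_i-rad(N_i)\big)\Big\}\quad(v<1),\qquad G(1)=1. \tag{1}$$

**Planner.** A planner has a stock limit $P$. It maps a model $G$ to a policy and a value $\rho(G)\in[0,\kappa]$.

The dynamic programming (DP) planner takes $P=L+\lceil\kappa\rceil$. Its state $s$ lists the stock on hand and the outstanding orders, and orders must keep the position at most $P$. Let $V_G(s)$ be the optimal reward under i.i.d. demand $G$ with discount factor $\gamma=1-1/T$. The planner returns an optimal stationary policy and $\rho(G)=V_G(0)/T$.

**Schedule.** A *slot* consists of $w=2\lceil C_2(P+\iota)\rceil$ periods. Put $H=C_3Pw$. Here $C_2$ and then $C_3$ are chosen large enough. Let $\lambda\ge2$ be the smallest power of two with $\lambda w\ge L$.

A *phase* of index $J$, where $2^J\ge\lambda$, consists of $L$ periods without arrivals followed by $4^J$ slots. For each scale $0\le j\le J$, put $s_j=\max\{2^j,\lambda\}$ and cut the slots into *windows* of $2^js_j$ slots. Cut each window into $2^j$ equal parts. The first $2^j$ slots of each part form a *round*.

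The single window of scale $J$ is active, and its rounds cover all slots. Each window of scale $j<J$ is active independently with probability

$$p_j=s_j/2^{J+3}.$$

An active window is a *learner*. A slot is *owned* by the learner of smallest scale that has a round containing it. A *piece* is a maximal run of slots owned by one learner within one of its rounds. A learner $\alpha$ of scale $j$ with $k_\alpha$ pieces has budget

$$B_\alpha=H(2^j+k_\alpha).$$

In its $k$-th round, a learner uses the model (1) built from the periods it owned in rounds $1,\dots,k-2$. These data are available $L$ periods before the round starts. We write $\rho_t=\rho(G)$ for the model $G$ in use in period $t$.

**Tests.** Let $O_\alpha$ be the periods owned by $\alpha$ so far, and let $\theta$ be the smallest $\rho_t$ so far in the phase. An *alarm* is raised in any period with $I_t>P$. It is also raised at the end of a piece if some learner $\alpha$ of the phase, finished or not, violates one of

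$$\sum_{t\in O_\alpha}(\rho_t-R_t)\le B_\alpha,\qquad \sum_{t\in O_\alpha}(R_t-\theta)\le B_\alpha. \tag{2}$$

> **Algorithm 1: MSR-DP**
> 1. Start an *epoch* by setting $J=\log_2\lambda$.
> 2. Draw the schedule of a phase of index $J$.
> 3. In each piece, follow the planner's policy for the owner's model, but order nothing in the last slot.
> 4. On an alarm, stop ordering, wait until the system is empty, and go to step 1.
> 5. If the phase ends without an alarm, increase $J$ by one and go to step 2.

**Theorem 1.** *If $\mathbb ED_t\ge\nu$ for all $t$, then MSR-DP satisfies*

$$Reg(T)=\tilde O\big(L^{3/2}\sqrt{ST}\big).$$

**Remark 1.** Calm intervals also cover drift. Let $\mathcal V=\sum_t\|F_{t+1}-F_t\|_\infty$ be a variation budget in the style of Besbes, Gur, and Zeevi (2015). Build the segments greedily. Every segment $\sigma$ but the last then accounts for variation above $(2|\sigma|)^{-1/2}$, so Jensen's inequality gives $S\le1+(2\mathcal V^2T)^{1/3}$. Hence $\sqrt{ST}=O(\sqrt T+\mathcal V^{1/3}T^{2/3})$.

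*Proof Sketch of Theorem 1.* Inside a segment the models are optimistic, and the tests pass. There are therefore at most $S-1$ alarms. The first test bounds the shortfall of the rewards from the values $\rho_t$.

It remains to control segments whose optimal value is far above $\theta$. A learner of a suitable scale that ran inside such a segment would fail one of the tests. The probabilities $p_j$ ensure that such a learner appears before the missed reward exceeds $\tilde O(H2^J)$, apart from losses at the ends of segments. Summing over phases gives the bound. ∎

## 3 Lost-Sales Inventory with Non-degenerate Demand

We now remove $L$ from the leading term and prove a matching lower bound.

### 3.1 Model Setting

The model is that of Section 2.1, with the stronger assumption $\mathrm{Var}(D_t)\ge\nu$ for all $t$. This implies $\mathbb ED_t\ge\nu$, since $D_t\in[0,1]$. No density or discreteness is assumed.

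### 3.2 MSR-CO Algorithm

Let $\mu(G)$ be the mean of $G$, and let $D_{1:k}$ be a sum of $k$ independent draws from it. For $1\le n\le\infty$ define

$$g_n(r,G)=(\kappa-1)r-\mathbb E\sup_{0\le k\le n}(kr-D_{1:k}).$$

For $r<\mu(G)$, the number $g_\infty(r,G)$ is the long-run reward of ordering $r$ in every period. Put $k_0=\lceil288\kappa^2/\nu\rceil$, $\delta=1/k_0$ and $\ell=\lceil C_0\iota\rceil$.

If $L<\ell$, MSR-CO runs MSR-DP. Otherwise it runs Algorithm 1 with the constant-order (CO) planner. This planner has $P=\lceil C_1\iota\rceil$ and

$$\rho(G)=\max_{0\le r\le(\mu(G)-\delta)^+}g_\infty(r,G).$$

Let $r(G)$ be a maximizer. The constants $C_0,C_1,C_2,C_3$ are chosen large enough, in this order.

Step 3 now prescribes *arrivals*, each ordered $L$ periods ahead. This is possible because the schedule and the model are known by then.

- If the data of a round contain fewer than $P$ periods with $I_t\ge1$, the round is a *probe*. One unit arrives in each of the first $P$ periods of each of its pieces, and nothing else arrives.
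- Otherwise $r(G)$ arrives in every period of a piece, except in its last slot.

**Theorem 2.** *If $\mathrm{Var}(D_t)\ge\nu$ for all $t$, then MSR-CO satisfies*

$$Reg(T)=\tilde O\big(\sqrt{ST}+L+(S-1)L^2\big).$$

*Proof Sketch of Theorem 2.* Variability forces the best constant order to lie below the mean by $\delta$. For $L\ge\ell$, it is then within $1/T$ per period of the optimal policy. It also keeps only $O(\iota)$ stock on hand, so the boundary error of a piece is polylogarithmic. Only an alarm requires clearing the pipeline, at cost $\tilde O(L^2)$. ∎

### 3.3 Regret Lower Bound

**Theorem 3.** *For every $\kappa>1$ there are $\nu_0,c,C>0$ with the following property. Let $S\ge2$ and $T\ge CL$. For every algorithm, even one that knows $S$ and observes $D_t$, some sequence with at most $S-1$ changes and all variances at least $\nu_0$ gives*

$$Reg(T)\ge\frac{c}{\iota^3}\min\big\{T,\ \sqrt{ST}+SL^2\big\}.$$

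*For $1\le\mathcal V\le T$, some sequence with variation at most $\mathcal V$ and the same variance bound gives $Reg(T)\ge c\,\mathcal V^{1/3}T^{2/3}/\iota^3$.*

Ordering nothing has regret at most $\kappa T$. For $\nu\le\nu_0$, Theorems 2 and 3 therefore determine the minimax regret in $T$, $S$ and $L$ up to logarithms.

**Remark 2.** Without a lower bound on the mean, a single change forces regret $\Omega(T)$. See the end of Appendix C.

*Proof Sketch of Theorem 3.* The term $\sqrt{ST}$ comes from Bernoulli demands for which stocking is barely profitable or barely unprofitable. For $SL^2$, demand drops at random times. A small pipeline loses sales before a drop, and a large one leaves $\Omega(L)$ units on hand for $\Omega(L)$ periods after it. ∎

## 4 Conclusion

Lost-sales systems with lead times and censored demand admit regret of order $\sqrt{ST}$ against the optimal policy, without knowledge of $S$. For non-degenerate demand, the lead time adds order $L^2$ per change, and this is unavoidable.

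Two questions remain. We do not know whether the factor $L^{3/2}$ can be removed when only the mean is bounded below. Also, our guarantees are statistical, and the DP planner solves an $L$-dimensional dynamic program. An efficient planner for short lead times would be valuable.

# Appendix

Each section first proves its theorem and then the lemmas it uses.

## A Proof of Theorem 1

We keep $P,w,H,\lambda$ as parameters, so that the argument can be reused in Appendix B. For a segment $\sigma$, let $F_\sigma=\min_{t\in\sigma}F_t$. This is a distribution function whose demand is stochastically at least that of every period of $\sigma$. Put $\rho_t^*=\rho(F_\sigma)$ for $t\in\sigma$.

**Good windows.** Call a window of scale $j<J$ *good* if it is active, owns at least $4^j/2$ slots, and has at most $(j+1)2^j$ pieces.

Rounds are dyadic intervals of slots, and a round of scale $j$ contains $\max\{1,2^j/s_i\}$ rounds of scale $i<j$. The expected number of these that are active is $\max\{s_i,2^j\}/2^{J+3}\le1/8$. In expectation, the rounds of a window thus lose at most $4^j/8$ slots and contain at most $j2^j/8$ active smaller rounds. By Markov's inequality, the window is good with probability at least $p_j/2$. This event depends only on windows inside it, so it is independent across windows of the same scale.

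**A likely event.** Let $\mathcal E$ be the event that the following all hold.

- **(E1)** On every interval of $k$ periods, $\sum D_t\ge\sum\mathbb ED_t-3\sqrt{k\iota}$.
- **(E2)** For every learner, $i$ and $n$, the sum of $\mathbb I[D_t<v_i]-F_t(v_i-)$ over its first $n$ owned periods with $I_t\ge v_i$ has absolute value at most $3\sqrt{n\iota}$.
- **(E3)** For every learner of scale $j$, the two martingales defined in A.4 stay within $\pm CP2^j\sqrt{w\iota}$. Each has at most $4^jw$ increments, bounded by $CP$.
- **(E4)** A phase of index $J$ has at most $C\iota2^{J-j}$ learners of scale $j$. For $j<J$, their expected number is $2^{J-j}/8$.
- **(E5)** For every phase, $j<J$ and $x\in\{\rho(F_\sigma)\}_\sigma$, list in time order the scale-$j$ windows that lie inside a segment with $\rho(F_\sigma)\ge x$. If there are at least $K_j=\lceil20\iota/p_j\rceil$ of them, one of the first $K_j$ is good.

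Property (E1) follows from Hoeffding's inequality. For the others, condition on the history at the start of a phase. Use Azuma's inequality given the schedule for (E2) and (E3), Chernoff's bound for (E4), and $(1-p_j/2)^{K_j}\le e^{-10\iota}$ for (E5). There are at most $T$ phases, all with $J\le C\iota$. A union bound gives $\Pr[\mathcal E^c]\le CT^{-3}$.

Since $I_t\le\max\{P,T\}$ always, $\mathcal E^c$ contributes $O(1)$ to $\mathbb E\sum_t(\rho_t^*-R_t)$. For large $C_2$, (E1) implies that

$$\text{any } w/2 \text{ consecutive demands sum to at least } P. \tag{3}$$

**Lemma 1.** *On $\mathcal E$, suppose that the periods $O_\alpha$ owned so far by a learner of scale $j$ lie in one segment $\sigma$. Then its models $G_t$ satisfy $G_t\le F_\sigma$, and*

$$\sum_{t\in O_\alpha}\int_0^{I_t}(F_t-G_t)\,dv\le19\cdot2^jw.$$

**Lemma 2.** *Let $\mu(G)\ge\nu$ and $u_G=\gamma(V_G-V_G(0))$. For a state $s$ with stock $I$ and a feasible order, let $s'(d)$ be the next state under demand $d$, and put $Q(d)=\kappa\min\{I,d\}-I+u_G(s'(d))$. Then:*

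*(a) $|u_G|\le CP^2$.*

*(b) $Q$ is nondecreasing, $CP$-Lipschitz, and constant for $d\ge I$.*

*(c) $\mathbb E_GQ-u_G(s)\le\rho(G)+CP^2/T$. For the planner's order, also $\mathbb E_GQ-u_G(s)\ge\rho(G)-CP^2/T$.*

*(d) If $G'\le G$, then $\rho(G')\ge\rho(G)$.*

**Lemma 3.** $\mathrm{OPT}\le\sum_t\rho_t^*+SH$.

**Lemma 4.** *On $\mathcal E$, no alarm is raised while the elapsed part of the current phase lies in one segment.*

**Lemma 5.** *On $\mathcal E$, consider a phase of index $J$, up to its alarm, its end or time $T$. If it meets segment $\sigma$ in $m_\sigma$ periods, then over this phase*

$$\sum_t(\rho_t^*-R_t)\le C\iota^3H2^J+C\iota H\sum_{\sigma:\,m_\sigma>0}\big(\sqrt{m_\sigma/w}+\lambda\big).$$

Work on $\mathcal E$. By Lemma 4, every phase that raises an alarm straddles a segment boundary. There are therefore at most $S-1$ alarms, $S$ epochs and $CS\iota$ phases. At most $CS\iota$ pairs of a phase and a segment intersect.

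In an epoch of $n$ periods, all phases but the last are completed. Hence $\sum_J2^J\le2\lambda+4\sqrt{n/w}$.

At an alarm, the position is at most $P+L+1$. By (3), the system empties within $C\iota(L+w)$ periods, each of which has $\rho_t^*-R_t\le C(L+w)$.

Summing Lemma 5 with the Cauchy–Schwarz inequality and adding Lemma 3, we obtain

$$Reg(T)\le C\iota^3H\big(\sqrt{ST/w}+S\lambda\big)+C\iota(S-1)(L+w)^2. \tag{4}$$

For the DP planner, $P\le CL$, $w\le C(L+\iota)$ and $\lambda=2$. So (4) is $\tilde O(L^{3/2}\sqrt{ST}+SL^2)$. If $SL\le T$, the first term dominates. If $SL>T$, the trivial bound $(\kappa+P)T\le CL^{3/2}\sqrt{ST}$ applies. ∎

### A.1 Proof of Lemma 1

Since $N_i\le|\sigma|$, (E2) and calmness give $|f_i-F_t(v_i-)|\le rad(N_i)$ for every $t\in\sigma$. Hence the model (1) satisfies $G\le F_\sigma$.

Put $v_0=0$ and $rad(0)=\infty$. On $[v_i,v_{i+1})$,

$$F_t-G\le F_t(v_{i+1}-)-F_t(v_i-)+\min\{1,2\,rad(N_i)\},$$

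where the last term is absent for $i=0$. Integrating, for every $I$,

$$\int_0^I(F_t-G)\,dv\le\frac1T+\frac1T\sum_{i\ge1:\,v_i\le I}\min\{1,2\,rad(N_i)\}. \tag{5}$$

Fix $i$ and let $b=2^jw$ be the length of a round. The model omits only the current and the previous round. So in the $n$-th owned period with $I_t\ge v_i$, it has $N_i\ge n-2b$. There are at most $4^jw$ such periods, and $\iota\le w$. Their terms therefore sum to at most $2b+16\sqrt{4^jw\iota}\le18b$. Averaging over $i$ and adding the terms $1/T$ proves the lemma. ∎

### A.2 Proof of Lemma 2

We use one basic fact. Suppose that a total of $\varepsilon$ units is removed from a sequence of arrivals, with the demands unchanged. Then stock and sales do not increase in any period, and total sales fall by at most $\varepsilon$. Indeed, the recursion is monotone, and the nonnegative difference in stock equals the amount removed so far minus the sales lost so far.

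Let $s^+$ be a feasible state obtained by adding $\varepsilon$ to one coordinate of $s$. We claim that

$$-CP\varepsilon\le V_G(s^+)-V_G(s)\le\kappa\varepsilon. \tag{6}$$

For the upper bound, let the system started at $s$ copy the optimal orders of the system started at $s^+$. This is feasible, and the basic fact applies.

For the lower bound, let the system started at $s^+$ copy the optimal orders from $s$, but cancel the first $\varepsilon$ units ordered. By the basic fact, it loses at most $\varepsilon$ discounted sales relative to the system from $s$.

Let $b_t\in[0,\varepsilon]$ be the extra amount that has arrived by period $t$, minus the cancelled amount that would have arrived. Induction gives $I_t^+-I_t\le b_t$. When the modified system places a positive order, all $\varepsilon$ units have been cancelled. Its position is then at most that of the other system, so the order is feasible.

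Let $\tau$ be the first time at which $D_L+\dots+D_\tau\ge P$, counting the current period as 1. Wald's identity gives $\mathbb E\tau\le L+(P+1)/\nu\le CP$. Consider $t>\tau$. If the modified system has received no new order, then $I_t^+=0$. If it has, then $b_t=0$. In both cases $I_t^+\le I_t$. The extra stock thus costs at most $\varepsilon\,\mathbb E\tau$, which proves (6).

Parts (a) and (b) follow from (6). For monotonicity in (b), an extra sale of $\varepsilon$ earns $\kappa\varepsilon$ and lowers $u_G$ by at most $\kappa\varepsilon$.

The Bellman equation gives

$$\max_q\mathbb E_GQ=V_G(s)-\gamma V_G(0)=\rho(G)+u_G(s)+\big(V_G(s)-V_G(0)\big)/T,$$

which proves (c). If $G'\le G$, then (b) gives $\mathbb E_{G'}Q\ge\mathbb E_GQ$. The Bellman operator of $G'$ therefore does not decrease $V_G$. Iterating it gives $V_{G'}\ge V_G$, which proves (d). ∎

### A.3 Proof of Lemma 3

We first show that the benchmark may keep its position at most $\bar P=L+\lceil\kappa\rceil$. Bounds of this kind go back to Morton (1969).

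Process $t=1,2,\dots$ in turn. If the order at $t$ raises the position to $\bar P+\varepsilon$, reduce it by $\varepsilon$ and leave all later orders unchanged. In each of the $\lceil\kappa\rceil$ periods starting at $t+L$, the modified stock is at least 1. No sale is lost in these periods, and each saves $\varepsilon$. Any later loss is at most $\kappa\varepsilon$. So the total reward does not decrease on any path.

For such a policy, apply Lemma 2 with $G=F_\sigma$. By (b), $\mathbb E_{F_t}Q\le\mathbb E_{F_\sigma}Q$ for $t\in\sigma$. Telescoping (c) and using (a) gives

$$\mathbb E\sum_{t\in\sigma}R_t\le|\sigma|\rho(F_\sigma)+CP^2.$$

Sum over the segments. ∎

### A.4 Proof of Lemma 4

The DP planner always has $I_t\le P$, so only (2) needs checking. Let the elapsed part of the phase lie in $\sigma$. Lemmas 1 and 2(d) give $\theta\ge\rho(F_\sigma)$.

Fix a learner $\alpha$ of scale $j$. Call an owned period *regular* if it is not in the last slot of a piece. In a regular period, let $Q_t$ and $Q_t^*$ be the functions of Lemma 2 for the actual state and order, under the models $G_t$ and $F_\sigma$ respectively. The martingales in (E3) have increments

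$$M_t=Q_t(D_t)-\mathbb E_{F_t}Q_t,\qquad M_t^*=Q_t^*(D_t)-\mathbb E_{F_t}Q_t^*.$$

To define them on all paths, take $\sigma$ to be the segment containing $t$. Set an increment to zero unless its function is defined and $CP$-Lipschitz. This is determined before $D_t$ is drawn.

By integration by parts and Lemma 2(b),

$$\mathbb E_{G_t}Q_t-\mathbb E_{F_t}Q_t=\int_0^1Q_t'\,(F_t-G_t)\,dv\le CP\int_0^{I_t}(F_t-G_t)\,dv.$$

Write $x_t$ for the state in period $t$. Lemma 2(c) now gives

$$R_t+u_{G_t}(x_{t+1})-u_{G_t}(x_t)\ge\rho_t-\frac{CP^2}{T}-CP\int_0^{I_t}(F_t-G_t)\,dv+M_t,$$

$$R_t+u_{F_\sigma}(x_{t+1})-u_{F_\sigma}(x_t)\le\rho(F_\sigma)+\frac{CP^2}{T}+M_t^*.$$

Sum these over the regular periods. The potentials telescope to at most $CP^2$ per piece. The last slot of a piece contributes at most $(\kappa+P)w$ to either sum in (2). The integrals and martingales contribute at most $CP2^jw$, by Lemma 1 and (E3).

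Both sums in (2) are thus at most $CPw(2^j+k_\alpha)$. This is at most $B_\alpha$ when $C_3$ is large. ∎

### A.5 Proof of Lemma 5

Let $\tau$ be the end of the last piece at which the tests passed, and take $\theta$ at time $\tau$. The first $L$ periods and the at most one piece after $\tau$ contribute at most

$$\kappa L+(\kappa+P+1)2^Jw\le CH2^J.$$

If no piece passed, this is the whole phase. For the other periods, write

$$\rho_t^*-R_t\le(\rho_t-R_t)+(\rho_t^*-\theta).$$

By (E4), the phase has at most $C\iota^22^J$ active rounds. Each piece starts at the beginning or just after the end of such a round, so there are at most twice as many pieces. By (2), the first terms sum to at most $\sum_\alpha B_\alpha\le C\iota^2H2^J$.

For the second terms, call $\rho(F_\sigma)-\theta$ the *gap* of $\sigma$, and put

$$\Delta_j=\frac{4H(J+1)}{2^jw},\qquad W_j=2^js_jw.$$

Here $W_j$ is the number of periods in a window of scale $j$.

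Suppose that a good window $\alpha$ of scale $j<J$ lies inside $\sigma$ and ends by $\tau$. By Lemma 1 and monotonicity of $\rho$, its values satisfy $\rho_t\ge\rho(F_\sigma)$. Adding the two inequalities in (2) gives

$$|O_\alpha|\big(\rho(F_\sigma)-\theta\big)\le2B_\alpha\le2H(J+1)2^j.$$

Since $|O_\alpha|\ge4^jw/2$, the gap of $\sigma$ is at most $\Delta_j$. By (E5), fewer than $K_j$ windows of scale $j$ therefore end by $\tau$ inside segments of gap above $\Delta_j$.

Now consider the segments with gap in $(\Delta_j,2\Delta_j]$. Complete scale-$j$ windows cover the relevant periods of each, except for at most $\min\{m_\sigma,2W_j\}$. These segments contribute at most

$$2\Delta_jK_jW_j+\sum_\sigma2\Delta_j\min\{m_\sigma,2W_j\}.$$

Since $\Delta_jW_j=4H(J+1)s_j$ and $K_j\le C\iota2^J/s_j$, the first term is at most $C\iota^2H2^J$. If $s_j=\lambda$, each summand is at most $C\iota H\lambda$. If $s_j=2^j$, it is at most $2\Delta_j\sqrt{2m_\sigma W_j}\le C\iota H\sqrt{m_\sigma/w}$.

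Every gap is at most $\kappa\le2\Delta_0$. Gaps of at most $\Delta_{J-1}$ contribute at most $\Delta_{J-1}4^Jw\le C\iota H2^J$. Summing over $0\le j<J$ completes the proof. ∎

## B Proof of Theorem 2

If $L<\ell$, Theorem 1 already gives $\tilde O(\sqrt{ST})$. Assume $L\ge\ell$.

**Lemma 6.** *If $G$ has variance at least $\nu/2$, then for all $r\ge0$,*

$$g_\infty(r,G)\le g_\ell(r,G)\le\rho(G)+1/T.$$

**Lemma 7.** *Let $0\le r\le\mu(G)-\delta/2$. There is a function $u$ with $|u|\le CP^2$ on $[0,P]$ such that the following holds whenever $z\ge0$ and $I=z+r\le P$. The function $Q(d)=\kappa\min\{I,d\}-I+u((I-d)^+)$ is nondecreasing, $CP$-Lipschitz and constant for $d\ge I$, and*

$$\mathbb E_GQ-u(z)=g_\infty(r,G).$$

For the CO planner, $\rho\in[0,\kappa]$. Also $G'\le G$ implies $\rho(G')\ge\rho(G)$, because larger demand enlarges both $g_\infty$ and the range of $r$. Arrivals are at most 1, so $I_t\le P+1$ up to and including an alarm. Lemmas 1 and 5 use nothing else about the planner. We now verify Lemmas 3 and 4.

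**Lemma 3 for the CO planner.** By A.3, we may assume that the benchmark has bounded orders. A segment shorter than $w$ earns at most $\kappa w\le H$. For a longer one, the variance of $F_\sigma$ is at least $\nu-3w^{-1/2}\ge\nu/2$.

Number the periods of such a segment $1,\dots,m$. Let $a_t$ be the arrival in period $t$. Include the inherited stock in $a_1$, and put $a_t=0$ for $t\le0$. By quantile coupling, take i.i.d. $\tilde D_t\sim F_\sigma$ with $\tilde D_t\ge D_t$, using fresh draws for $t\le0$. Then

$$Z_t\ge\max_{0\le k\le\ell}\ \sum_{i=t-k+1}^t(a_i-\tilde D_i).$$

Because $\ell\le L$, the arrivals in this expression are independent of the demands in it. Let $\psi(a_t,\dots,a_{t-\ell+1})$ be its expectation over these demands. The function $\psi$ is convex and nondecreasing in each argument.

Put $r=m^{-1}\sum_{t\le m-\ell}\mathbb Ea_t$. Apply Jensen's inequality to the arrivals and then to the average over $t$. Every averaged argument is at least $r$, so

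$$\frac1m\sum_{t=1}^m\mathbb EZ_t\ge\psi(r,\dots,r)=(\kappa-1)r-g_\ell(r,F_\sigma).$$

Expected total sales are at most $mr+\ell$. By Lemma 6,

$$\mathbb E\sum_{t\in\sigma}R_t\le m\,g_\ell(r,F_\sigma)+\kappa\ell\le m\rho(F_\sigma)+H.$$

**Lemma 4 for the CO planner.** Suppose that the elapsed part of the phase lies in $\sigma$ and that no alarm has yet occurred. Nothing arrives in the last $w/2$ periods of a piece. By (3), every piece therefore starts with no leftover stock. In a probe, $I_t\le P$.

In any other round, all $N_i\ge P$. Then (5) gives

$$\mu(G_t)-\mathbb ED_t\le1/T+2\,rad(P)\le\delta/2.$$

Since $\mu(G_t)\ge\nu>\delta$, the order $r=r(G_t)$ satisfies $r\le\mu(G_t)-\delta$. Hence

$$r\le\mathbb ED_t-\delta/2\le\mu(F_\sigma)-\delta/2.$$

By (E1), leftovers in the piece are at most $\max_k(3\sqrt{k\iota}-k\delta/2)\le9\iota/(2\delta)$. So $I_t\le P$ when $C_1$ is large.

It remains to check (2). Once a probe has had a piece, all rounds at least two later have $P$ periods with $I_t\ge1$ in their data. Thus each learner owns periods in at most two probes, and these contribute at most $2(\kappa+P)2^jw$ to either sum.

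For the other rounds, repeat A.4 with state $x_t=Z_{t-1}$. Use Lemma 7 for $(r,G_t)$ and for $(r,F_\sigma)$ in place of Lemma 2(a)–(c). Both potentials are fixed within a piece. The first gain is $g_\infty(r,G_t)=\rho_t$. The second is at most $\rho(F_\sigma)+1/T$ by Lemma 6, since a segment that contains a completed piece has $|\sigma|\ge w$. The estimates of A.4 follow unchanged.

**Conclusion.** Bound (4) now holds for the CO planner. Here $P,w\le C\iota$, $H\le C\iota^2$ and $\lambda\le2L$. It gives $\tilde O(\sqrt{ST}+SL+(S-1)L^2)$, and $SL\le L+(S-1)L^2$. ∎

### B.1 Proof of Lemma 6

The first inequality is immediate. Take $C_0$ large enough that $\ell\ge k_0$, and write $\mu=\mu(G)$.

Let $X=k_0\mu-D_{1:k_0}$ and $v=\mathbb EX^2\ge144\kappa^2$. The summands are bounded by 1, so $\mathbb EX^4\le3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt v/2$. As $X$ is centered, $\mathbb EX^+\ge3\kappa$.

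If $\mu-\delta<r\le2$, then $\mathbb E(k_0r-D_{1:k_0})^+\ge3\kappa-1\ge(\kappa-1)r$. If $r>2$, then $k_0r-D_{1:k_0}\ge k_0r/2\ge\kappa r$. In both cases $g_\ell(r,G)\le0\le\rho(G)$.

If $r\le\mu-\delta$, Hoeffding's inequality gives

$$g_\ell(r,G)-g_\infty(r,G)\le\sum_{k>\ell}\mathbb E(kr-D_{1:k})^+\le\sum_{k>\ell}ke^{-2k\delta^2}\le\frac1T$$

for large $C_0$. In this case $g_\infty(r,G)\le\rho(G)$ by definition. ∎

### B.2 Proof of Lemma 7

Let $Z_0^z=z$ and $Z_{n+1}^z=(Z_n^z+r-D_{n+1})^+$, with i.i.d. demand $G$. Define

$$\phi(z)=\sum_{n\ge0}\mathbb E\,[Z_n^z-Z_n^0].$$

For $z\le z'$, the two paths are ordered and differ by at most $z'-z$. They coincide once the upper one reaches zero. By Wald's identity, this takes at most $2(z'+1)/\delta$ steps in expectation. Hence $\phi$ is finite, and

$$0\le\phi(z')-\phi(z)\le2(z'+1)(z'-z)/\delta.$$

By time reversal, $\mathbb EZ_n^0$ increases to $\bar Z=\mathbb E\sup_k(kr-D_{1:k})$, which is finite by Hoeffding's inequality. By the coupling, $\mathbb EZ_n^z$ has the same limit. Shifting the series by one step gives $\mathbb E\phi(Z_1^z)=\phi(z)-z+\bar Z$.

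Put $u(z)=\kappa z-\phi(z)$. Then $Q(d)=(\kappa-1)I-\phi((I-d)^+)$, which has the stated shape. Finally,

$$\mathbb E_GQ=(\kappa-1)(z+r)-\phi(z)+z-\bar Z=u(z)+g_\infty(r,G).\qquad∎$$

## C Proof of Theorem 3

We give two random instances and bound the average regret on each. In both, all variances are at least a constant $\nu_0$ that depends only on $\kappa$.

**The statistical term.** Let $n=\lceil12\kappa\iota\rceil$, let $m\ge8n^2$ be an integer, and put $\varepsilon=c_0/(n\sqrt m)$ for a small constant $c_0$. Cut the horizon into blocks of $m$ periods, the last possibly shorter. Give each block an independent uniform sign, and let $\xi_t$ be the sign in period $t$. Demand is Bernoulli with mean $(1+\xi_t\varepsilon)/\kappa$. Given the signs and the past, the expected reward is

$$\xi_t\varepsilon\min\{I_t,1\}-(I_t-1)^+. \tag{7}$$

By Pinsker's inequality, the two possible laws of a block's demands are within total variation $C\varepsilon\sqrt m$. The other blocks carry no information about its sign. So every algorithm has $\mathbb E[\xi_t\min\{I_t,1\}]\le C\varepsilon\sqrt m$. For small $c_0$, its expected total reward is at most $\varepsilon T/(8n)$.

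A policy that knows the signs can make $1/n$ arrive in each period $t>L$ with $\xi_t=1$, and nothing otherwise. With probability at least $1-T^{-5}$, every $n$ consecutive periods contain a unit demand. On this event $I_t\le1$ throughout, and each unit demand empties the shelf. A negative block then holds stock for at most $n$ periods, and for none if it is the first block. By (7) and $L\le T/4$, the policy earns at least

$$\varepsilon\Big(\frac{T-L}{2n}-\frac{nT}{m}\Big)-3T^{-3}\ge\frac{\varepsilon T}{4n}-3T^{-3}.$$

The average regret is therefore at least $cT/(\iota^2\sqrt m)-3T^{-3}$.

Taking $m=\max\{8n^2,\lceil T/S\rceil\}$ uses at most $S$ blocks and gives regret at least $c\min\{T,\sqrt{ST}\}/\iota^3$. The variation of the instance is at most $2\varepsilon T/m\le T/m^{3/2}$. Taking $m=\max\{8n^2,\lceil(T/\mathcal V)^{2/3}\rceil\}$ thus proves the statement about drift.

**The lead-time term.** For $L=1$, the first instance already proves the theorem, since $\min\{T,S\}\le\sqrt{ST}$. Let $L\ge2$.

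Take $D_t=a_t+b_t/4$, where $b_t$ is Bernoulli with mean $1/(2\kappa)$. The floor $a_t$ is either $3/4$ (*high*) or $0$ (*low*). With $c_1=\min\{\kappa-1,1/2\}$, the expected reward given $I_t$ and $a_t$ is at most

$$(\kappa-1)a_t-c_1|I_t-a_t|.$$

A policy that knows the floors can make $a_t$ arrive in every period $t>L$, earning exactly $(\kappa-1)a_t$. Every policy earns zero in the first $L$ periods. Hence

$$Reg(T)\ge c_1\sum_{t>L}\mathbb E|I_t-a_t|. \tag{8}$$

Now let $n=\min\{L^2,\lfloor T/8\rfloor\}$, so that $2L\le n\le L^2$. After $L$ high periods, place

$$K=\min\{\lfloor S/2\rfloor,\lfloor(T-L)/(4n)\rfloor\}$$

blocks of $4n$ periods. Each block is high before an independent time $\tau$, uniform on $\{1,\dots,2n\}$, and low from $\tau$ on. Demand stays low after the last block. There are at most $2K\le S$ stationary segments.

Fix a block and number its periods from 1. For $t\le n$, let $X_t$ be $I_t$ plus the arrivals in periods $t+1,\dots,t+L-1$. It is determined before $D_t$ is drawn, so its conditional law is the same for every value of $\tau\ge t$. Put $\pi_t=\Pr[X_t\le L/2\mid\tau\ge t]$.

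Suppose that $X_t\le L/2$ and $\tau\ge t+L$. Sales in periods $t,\dots,t+L-1$ total at most $L/2$, and each is at least $\min\{I_s,3/4\}$. So $\sum_s|I_s-a_s|\ge L/4$ over these periods. We have $\Pr[\tau\ge t+L]\ge1/4$, and each period lies in at most $L$ such ranges. The high periods of the block thus contribute at least $\sum_{t\le n}\pi_t/16$ to the sum in (8).

Suppose instead that $X_t>L/2$ and $\tau=t$. At most $L/4$ is sold in periods $t,\dots,t+L-1$. So $I_{t+L+i}\ge L/8$ for $0\le i\le L/2$, which contributes at least $L^2/16$. Since $\Pr[\tau=t]\ge1/(2L^2)$, the low periods contribute at least $\sum_{t\le n}(1-\pi_t)/32$.

Each block therefore contributes at least $n/32$, and the average regret is at least

$$c_1Kn/32\ge c\min\{T,SL^2\}.$$

Taking the worse of the two instances proves the theorem. ∎

For Remark 2, use one block with $n=\lfloor T/8\rfloor$, and let low demand be identically zero. Bound (8) still holds. If $X_t>L/2$ and $\tau=t$, at least $L/2$ units now remain on hand for at least $T/2$ periods. The same calculation gives regret $\Omega(T)$.
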